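# Carleman estimates beyond Hörmander's condition and the exact convergence rate for inverse source problems in almost every medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible Hölder exponent for recovering, from noisy Cauchy data, the field of an unknown $L^2$ source for $-\Delta+q$ outside its Lipschitz permissible region. In three dimensions the result holds for almost every positive coefficient $q$, in the sense of an arbitrarily small random perturbation of any prescribed finite smoothness. The exponent is given by the 3-harmonic potential of the domain between the permissible region and the boundary. Second order asymptotical regularization attains it, with Morozov's or the total energy discrepancy principle, and needs no source condition. The main tool is a Carleman estimate with subexponential loss, which holds almost surely when Hörmander's condition is satisfied only on average. In the plane the corresponding results hold for every admissible coefficient. In three dimensions they do not: for the homogeneous medium the exponent can be smaller by an arbitrarily large factor.

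*Keywords:* Inverse source problems; Asymptotical regularization; Convergence rates; Carleman estimates; Random media; $p$-Laplacian.

## 1. Introduction

In this paper, motivated by Zhang & Gong (2018), we ask how accurately an elliptic inverse source problem can be solved, and whether second order flows reach that accuracy. Given $g_1,g_2$ on $\Gamma$, the problem is to find $(p,u)$ with

$$
-\Delta u+qu=p\chi_{\Omega_0}\ \text{ in }\Omega,\qquad u=g_1,\quad \partial_{\mathbf n}u=g_2\ \text{ on }\Gamma. \tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded domain with smooth boundary $\Gamma$. The permissible region $\Omega_0\Subset\Omega$ is a nonempty Lipschitz open set, not necessarily convex or connected. The measured data satisfy $\|g_j^\delta-g_j\|_{L^\infty(\Gamma)}\le\delta$. We write $\|\cdot\|_G$ for the norm of $L^2(G)$ and put $L_q=-\Delta+q$.

The coupled complex boundary method of Cheng *et al.* (2014) associates with $p$ the solution $u_{re}(p)+iu_{im}(p)$ of

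$$
L_qu=p\chi_{\Omega_0}\ \text{ in }\Omega,\qquad \partial_{\mathbf n}u+iu=g_2^\delta+ig_1^\delta\ \text{ on }\Gamma. \tag{1.2}
$$

The noise changes this solution by at most $C_0\delta$ in $L^2(\Omega)$. For $q\equiv1$, Zhang and Gong applied second order asymptotical regularization (SOAR) to $V(p)=\frac12\|u_{im}(p)\|_\Omega^2$. We use it in $L^2(\Omega_0)$, starting from rest:

$$
\ddot p+\eta(t)\dot p+\nabla V(p)=0,\qquad p(1)=\dot p(1)=0. \tag{1.3}
$$

For a fixed $\tau>1$, Morozov's principle and the total energy principle stop the flow at the first time $T^*$ at which, respectively,

$$
\|u_{im}(p)\|_\Omega\le\tau C_0\delta\qquad\text{or}\qquad \|u_{im}(p)\|_\Omega^2+\|\dot p\|_{\Omega_0}^2\le(\tau C_0\delta)^2. \tag{1.4}
$$

Zhang and Gong studied weak convergence as $\delta\to0$. Rates for second order methods are known under abstract source conditions (Zhang & Hofmann, 2020; Kindermann, 2021; Boţ *et al.*, 2022), but the source in (1.1) is not determined by the data (Isakov, 1990). What the data determine is the field $u$ in the part of $D=\Omega\setminus\overline{\Omega_0}$ connected to $\Gamma$. For a nonempty open set $U\subset D$ we therefore consider the best possible worst-case error

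$$
\mathcal R_U(\delta)=\inf_{\mathsf M}\ \sup\ \|\mathsf M(g_1^\delta,g_2^\delta)-u\|_U .
$$

The infimum is over all maps $\mathsf M$. The supremum is over all $(p,u)\in L^2(\Omega_0)\times H^1(\Omega)$ satisfying (1.1) with $g_j\in L^\infty(\Gamma)$ and $\|p\|_{\Omega_0}\le1$, and over all noise of level $\delta$.

Hölder stability for such continuation problems is classical (Alessandrini *et al.*, 2009), and general instability mechanisms are described by Koch *et al.* (2021). The optimal exponent limits the accuracy of every numerical method (Burman *et al.*, 2025). For holomorphic functions it is given by harmonic measure (see Trefethen, 2020), and for concentric spheres by separation of variables. We know of no determination of it for variable coefficients in a general three-dimensional domain.

Let $\Delta_d\varphi=\operatorname{div}(|\nabla\varphi|^{d-2}\nabla\varphi)$, and let $\theta\in W^{1,d}(D)\cap C(\overline D)$ solve

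$$
\Delta_d\theta=0\ \text{ in }D,\qquad \theta=1\ \text{ on }\Gamma,\qquad\theta=0\ \text{ on }\partial\Omega_0. \tag{1.5}
$$

We place $\overline\Omega$ inside a period cell of a flat cubic torus $\mathbb T$, and extend $\theta$ by $0$ in $\Omega_0$ and by $1$ outside $\Omega$. A real function $q\in L^\infty(\mathbb T)$ is *admissible* if $\operatorname{ess\,inf}q>0$ and $q$ is Lipschitz near $\Gamma$.

For $d=3$, let $(e_n)$ be the real trigonometric orthonormal basis of $L^2(\mathbb T)$, ordered by frequency. A statement holds for *almost every* $q$ if it holds with probability one for

$$
q=q_0+\varepsilon_0\sum_{n\ge1}n^{-s}\xi_ne_n,\qquad \xi_n\text{ independent and uniform on }[-1,1], \tag{1.6}
$$

whenever $q_0$ is admissible, $s>2$, and $0<\varepsilon_0\sum n^{-s}\|e_n\|_\infty\le\frac12\operatorname{ess\,inf}q_0$. The perturbation can thus be arbitrarily small in any prescribed $C^k$ norm.

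**Theorem 1.1.** *The following holds for almost every $q$ if $d=3$, and for every admissible $q$ if $d=2$. For every nonempty open $U\subset D$,*

$$
\lim_{\delta\to0}\frac{\log\mathcal R_U(\delta)}{\log\delta}=\theta_U:=\inf_U\theta .
$$

*Moreover, let $\eta$ be a positive constant or $\eta(t)=r/t$ with $r\ge3$, and use either rule in (1.4). For every $\epsilon>0$ and $0<\delta\le1$, uniformly over the solutions $(p^\dagger,u^\dagger)$ and the data in the definition of $\mathcal R_U$,*

$$
\|u_{re}(p(T^*))-u^\dagger\|_U\le C_\epsilon\,\delta^{\theta_U-\epsilon}.
$$

*The stopping time is $O(\delta^{-2})$ for constant damping and $O(\delta^{-1})$ for damping $r/t$.*

In three dimensions this exponent cannot in general be reached with the classical Carleman estimates. These require Hörmander's condition (Hörmander, 1963)

$$
\varphi''(\xi,\xi)+\varphi''(\nabla\varphi,\nabla\varphi)>0\quad\text{for all }\xi\perp\nabla\varphi,\ |\xi|=|\nabla\varphi|.
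$$

The average of the left side over this circle is $\frac12|\nabla\varphi|\Delta_3\varphi$. We show that in almost every medium only the average matters. For $\varphi\in C^\infty(\mathbb T)$ and a compact $K\subset\mathbb T$, consider the estimate

$$
\|e^{\lambda\varphi}u\|_{\mathbb T}\le e^{\epsilon\lambda}\|e^{\lambda\varphi}L_qu\|_{\mathbb T}
\quad\text{for all }\epsilon>0,\ \lambda\ge\lambda_0(\epsilon),\ u\in H^2(\mathbb T),\ \operatorname{supp}u\subset K. \tag{1.7}
$$

**Theorem 1.2.** *(i) For every admissible $q$, (1.7) implies $\Delta_d\varphi\ge0$ in the interior of $K$.*

*(ii) For almost every $q$ if $d=3$, and every admissible $q$ if $d=2$, (1.7) holds for all pairs $(\varphi,K)$ with $\Delta_d\varphi>0$ on $K$.*

The planar case of (ii) is classical. The constants $\lambda_0$ and $C_\epsilon$ depend on the realization of $q$.

The proof compares the approximate kernel and cokernel of $e^{\lambda\varphi}L_qe^{-\lambda\varphi}$. Their densities always differ by a multiple of $\Delta_d\varphi$. A random coefficient couples the two spaces wherever they overlap, so the smaller density vanishes. A second probabilistic argument then removes every remaining approximate solution.

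Several ideas come from earlier work. Lifting small singular values by random perturbations is due to Hager & Sjöstrand (2008) and, for potentials built from point masses, to Sjöstrand (2009). Determinant asymptotics governed by a Poisson bracket appear in Melin & Sjöstrand (2002). Exponentially small singular values of weighted $\bar\partial$ operators are counted by Hitrik *et al.* (2025). Our final probabilistic step adapts the net argument for tall random matrices (Litvak *et al.*, 2005).

Section 2 studies the weighted operator for a fixed coefficient, and Section 3 treats random coefficients. Section 4 identifies the stability exponent, and Section 5 shows that SOAR attains it. The homogeneous medium is examined in Section 6, and Section 7 concludes. Two auxiliary proofs are given in the appendices.

## 2. Properties of the weighted operator

Assume $M^{-1}\le q\le M$, $\varphi\in C^\infty(\mathbb T)$ and $\lambda\ge1$. Functions are real unless Fourier series or complex derivatives are used, and $\|\cdot\|=\|\cdot\|_{\mathbb T}$. Define

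$$
P=e^{\lambda\varphi}L_qe^{-\lambda\varphi},\qquad P^*=e^{-\lambda\varphi}L_qe^{\lambda\varphi},
$$

with domain $H^2(\mathbb T)$. Both operators satisfy the elliptic estimate

$$
\|v\|_{H^2(G')}\le C\big(\|Pv\|_G+\lambda^2\|v\|_G\big),\qquad G'\Subset G. \tag{2.1}
$$

Since $P^{-1}$ is compact, there are orthonormal bases $(v_j)$, $(w_j)$ and numbers $0<t_1\le t_2\le\cdots$ with $Pv_j=t_jw_j$ and $P^*w_j=t_jv_j$. Let $n(t)=\#\{j:t_j\le t\}$.

**Lemma 2.1.** *We have $n(t)\le C(\lambda^{d-1}+\lambda^{d-2}t+t^{d/2})$, where $C$ depends only on $\mathbb T$, $M$ and $\|\varphi\|_{C^2}$.*

*Proof.* For $a\in\mathbb R^d$ put $Z_a=\{\xi:\xi\perp a,\ |\xi|=|a|\}$. If $a$ points along the first axis and $\xi=(\xi_1,\xi')$, then

$$
(\xi+ia)^2=\big(\xi_1+i(|a|-|\xi'|)\big)\big(\xi_1+i(|a|+|\xi'|)\big).
$$

Hence $|(\xi+ia)^2|\ge\operatorname{dist}(\xi,Z_a)(|\xi|^2+|a|^2)^{1/2}$.

Let $Q$ be a unit cube and let $\chi\in C_c^\infty(3Q)$ equal $1$ on $Q$. Expand the identity

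$$
(\nabla-a)^2(\chi f)=\chi(\nabla-a)^2f+2(\nabla-a)\cdot(f\nabla\chi)-f\Delta\chi
$$

in Fourier series on $3Q$. If the Fourier coefficients of $\chi f$ vanish within distance $R\ge1$ of $Z_a$, we obtain

$$
\|f\|_Q\le CR^{-1}\big(\|f\|_{3Q}+\|(\nabla-a)^2f\|_{3Q}\big). \tag{2.2}
$$

This requirement consists of at most $C_R(1+|a|)^{d-2}$ linear conditions.

Divide $\mathbb T$ into cubes of side $h\asymp(\lambda+t)^{-1/2}$. On each tripled cube, $\lambda\varphi$ differs from an affine function by $O(1)$. Rescale (2.2), with $|a|\le Ch\lambda$, and sum the squares over the cubes. This gives $\|v\|\le CR^{-1}(\|v\|+h^2\|Pv\|)$ on a subspace of codimension at most $C_Rh^{-d}(1+h\lambda)^{d-2}$. For a large fixed $R$, we have $\|Pv\|>t\|v\|$ for all nonzero $v$ in this subspace. The min–max principle completes the proof. ∎

**Lemma 2.2.** *Let $\mathcal F_\lambda(\varphi)=\sum_{t_j\le1}\log(1/t_j)$, $\kappa_2=1/\pi$ and $\kappa_3=1/(4\pi)$. Then*

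$$
\lim_{\lambda\to\infty}\lambda^{-d}\mathcal F_\lambda(\varphi)=I(\varphi):=\frac{\kappa_d}{d}\int_{\mathbb T}|\nabla\varphi|^d\,dx .
$$

The proof is in Appendix A.

For $b>0$, let $E_b^+$ and $E_b^-$ be the spans of those $v_j$ and $w_j$, respectively, for which $t_j\le e^{-b\lambda}$. Their normalized densities are

$$
\rho_b^+=\lambda^{1-d}\sum_{t_j\le e^{-b\lambda}}v_j^2,\qquad \rho_b^-=\lambda^{1-d}\sum_{t_j\le e^{-b\lambda}}w_j^2 .
$$

By Lemma 2.1, their masses are bounded uniformly in $b$ and $\lambda$. Every sequence $\lambda\to\infty$ therefore has a subsequence along which $\rho_b^\pm dx$ converges weakly to a measure $\mu_b^\pm$ for all rational $b>0$. We call such a subsequence *convergent*. As $b\downarrow0$, the measures $\mu_b^\pm$ increase, and converge in total variation to finite measures $\mu^\pm$.

**Proposition 2.3.** *Along every convergent subsequence, $\mu^--\mu^+=\kappa_d\Delta_d\varphi\,dx$.*

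*Proof.* Fix $\psi\in C^\infty(\mathbb T)$ and put $k=n(e^{-b\lambda})$. Let $G_z=e^{z\lambda\psi}P^{-1}e^{-z\lambda\psi}$. By the three lines theorem, $g(z)=\log\|\bigwedge^kG_z\|$ is convex for real $z$. Moreover,

$$
g(z)\ge\log\big|\det(\langle G_zw_i,v_j\rangle)_{i,j\le k}\big|,
$$

with equality at $z=0$. The derivative of the right side at $0$ is $\lambda\sum_{j\le k}\int\psi(v_j^2-w_j^2)$, so this number is a subgradient of $g$ at $0$.

We have $g(1)\le\mathcal F_\lambda(\varphi+\psi)$ and $g(0)\ge\mathcal F_\lambda(\varphi)-b\lambda n(1)$. Thus

$$
\mathcal F_\lambda(\varphi+\psi)\ge\mathcal F_\lambda(\varphi)-Cb\lambda^d+\lambda^d\int\psi(\rho_b^+-\rho_b^-)\,dx .
$$

Let $\lambda\to\infty$ and then $b\to0$. Lemma 2.2 gives $I(\varphi+\psi)\ge I(\varphi)+\int\psi\,d(\mu^+-\mu^-)$ for all $\psi$. Hence $\mu^+-\mu^-$ is the derivative of $I$ at $\varphi$, namely $-\kappa_d\Delta_d\varphi\,dx$. ∎

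Next we pass to exact solutions in an open set $O\subset\mathbb T$. The form $\|Pv\|^2$ on $H_0^2(O)$ has discrete spectrum. Let $X_b$ be the span of its eigenfunctions with eigenvalue at most $e^{-2b\lambda}$. Put

$$
\mathcal Z=\{w\in L^2(O):P^*w=0\text{ in }O\},
$$

which is the orthogonal complement of $PH_0^2(O)$ in $L^2(O)$.

**Lemma 2.4.** *Along a convergent subsequence, put $\varkappa=\sup_{b>0}\limsup\lambda^{1-d}\dim X_b$.*

*(i) We have $\varkappa\le\mu^+(\overline O)$.*

*(ii) Let $Q\subset O$ be open and $\mu^-(Q)\ge\varkappa+3\gamma$ with $\gamma>0$. For large $\lambda$ there is a subspace $Y\subset\mathcal Z$ with*

$$
\dim Y\ge\gamma\lambda^{d-1},\qquad \|w\|_Q\ge c\sqrt\gamma\,\|w\|_O\quad(w\in Y), \tag{2.3}
$$

*where $c>0$ depends only on $\mathbb T$, $M$ and $\varphi$.*

*Proof.* It suffices to consider rational $b$. A unit vector of $X_b$ is supported in $\overline O$ and lies within $e^{-b\lambda/2}$ of $E_{b/2}^+$. Summing over an orthonormal basis gives $(1-o(1))\dim X_b\le\lambda^{d-1}\int_{\overline O}\rho_{b/2}^+$. This proves (i).

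For (ii), choose $b$ with $\mu_{2b}^-(Q)>\varkappa+2\gamma$, and let $F=\{w\in E_{2b}^-:P^*w\perp X_b\}$. Its codimension in $E_{2b}^-$ is at most $\dim X_b$. So the form $\|w\|_Q^2$ has trace at least $2\gamma\lambda^{d-1}$ on $F$. Its eigenvalues lie in $[0,1]$, and $\dim F\le C\lambda^{d-1}$. Hence at least $\gamma\lambda^{d-1}$ of them are at least $\gamma/C$.

For $v\in H_0^2(O)$, the component $v'$ orthogonal to $X_b$ satisfies $\|v'\|\le e^{b\lambda}\|Pv\|$. For $w\in F$ we therefore have

$$
|\langle w,Pv\rangle|=|\langle P^*w,v'\rangle|\le e^{-b\lambda}\|w\|\,\|Pv\| .
$$

Thus $w|_O$ lies within $e^{-b\lambda}\|w\|$ of $\mathcal Z$. Projecting the span of the above eigenvectors onto $\mathcal Z$ gives $Y$. ∎

*Proof of Theorem 1.2(i).* Suppose that $\Delta_d\varphi<0$ on a ball $B\Subset\operatorname{int}K$. Take $\chi\in C_c^\infty(\operatorname{int}K)$ equal to $1$ near $\overline B$. Take a smooth $\psi\ge\varphi$ with $\psi=\varphi$ on $B$ and $\psi\ge\varphi+1$ on $\operatorname{supp}\nabla\chi$.

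Proposition 2.3 for the weight $\psi$ gives $\mu_b^+(B)>0$ for some $b>0$. Along a subsequence there are thus unit vectors $v\in E_b^+$ with $\|v\|_B\ge c>0$. By (2.1), the functions $u=\chi e^{-\lambda\psi}v$ satisfy

$$
\|e^{\lambda\varphi}u\|\ge c,\qquad \|e^{\lambda\varphi}L_qu\|\le C(e^{-b\lambda}+\lambda^2e^{-\lambda}).
$$

This contradicts (1.7). ∎

**Remark 2.5.** For $d=2$ and compactly supported $f$, integration by parts gives

$$
\lambda\int\Delta\varphi\,|f|^2\le\|e^{\lambda\varphi}(\partial_1\pm i\partial_2)e^{-\lambda\varphi}f\|^2 .
$$

Apply this once with each sign. If $\Delta\varphi>0$ on $\overline O$, it follows that $\|Pv\|\ge(c\lambda-M)\|v\|$ on $H_0^2(O)$. This proves the planar case of Theorem 1.2(ii), and shows that $\varkappa=0$ in this situation.

## 3. Carleman estimates for random coefficients

In this section $d=3$, $q$ is given by (1.6), and $\lambda$ is an integer. All realizations satisfy $M^{-1}\le q\le M$ with the same $M$.

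Fix $\varphi$ and $b>0$. We use cubes of a small side $\ell$. In expressions $e^{\pm C\ell\lambda}$, the constant $C$ is independent of $b$ and $\ell$. Only finitely many such constants occur, and we choose $\ell$ so that each satisfies $C\ell\le b/20$. All estimates are asserted for $\lambda$ above a threshold that may depend on the fixed parameters, but not on the realization.

We use the following case of Logunov & Malinnikova (2018, Theorem 2.1). Let $z$ solve $\operatorname{div}(A\nabla z)=0$ in a ball $B$, with $A$ symmetric, Lipschitz and uniformly elliptic. Let $Q\Subset B$ be a cube, and let $E\subset Q$ have measure at least $|Q|/3$. Then

$$
\sup_Q|z|\le C\big(\sup_E|z|\big)^\alpha\big(\sup_B|z|\big)^{1-\alpha}. \tag{3.1}
$$

Here $C$ and $\alpha\in(0,1)$ depend only on $Q$, $B$ and the ellipticity and Lipschitz constants.

**Lemma 3.1.** *There is a constant $C_1$, independent of $b$ and $\ell$, with the following property. Let $Q$ be a cube of side $\ell<\min(1,b/C_1)$, let $B$ be the concentric ball of radius $4\ell$, and fix $c>0$. Suppose that $\|v\|_B\le1$, $\|v\|_Q\ge c$, and that $\|Pv\|_B$ or $\|P^*v\|_B$ is at most $e^{-b\lambda}$. Then $|v|\ge e^{-C_1\ell\lambda}$ on more than two thirds of $Q$.*

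*Proof.* We treat $P$; for $P^*$ replace $\varphi$ by $-\varphi$. Let $x_Q$ be the centre of $Q$, put $\Lambda=4\|\nabla\varphi\|_\infty$, and set $z=e^{-\lambda(\varphi-\varphi(x_Q))}v$. Write $z=z_0+z_1$ with $L_qz_0=0$ in $B$ and $z_1\in H_0^1(B)$. Elliptic estimates give, if $2\Lambda\ell<b$,

$$
\|z_1\|_\infty\le C_\ell e^{(\Lambda\ell-b)\lambda},\qquad \sup_{\frac34B}|z_0|\le C_\ell e^{\Lambda\ell\lambda},\qquad \sup_Q|z_0|\ge c_\ell e^{-\Lambda\ell\lambda}.
$$

Let $L_qh=0$ in $B$ with $h=1$ on $\partial B$. After rescaling to $\ell=1$, the function $h$ is bounded above and below and is Lipschitz on $\frac34B$, with constants depending only on $M$. Since $\operatorname{div}(h^2\nabla(z_0/h))=0$, (3.1) applies on $\frac34B$ with $\alpha=\alpha(M)$.

It gives $\sup_E|z_0|\ge c_\ell e^{-(2/\alpha-1)\Lambda\ell\lambda}$ whenever $|E|\ge|Q|/3$. For $C_1=2\Lambda/\alpha+1$, this inequality fails on $E=\{x\in Q:|v(x)|<e^{-C_1\ell\lambda}\}$. Hence this set has measure less than $|Q|/3$. ∎

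Put $R=e^{12C_1\ell\lambda}$. Let $k_R$ be the periodization of $R^3k(R\,\cdot)$, where $k$ is a real Schwartz function with integral one and compactly supported Fourier transform. All translates of $k_R$ lie in $\operatorname{span}(e_1,\dots,e_N)$ for some $N\le e^{C\ell\lambda}$, and $\|k_R\|\le e^{C\ell\lambda}$. If $v,w$ are unit vectors satisfying the hypotheses of Lemma 3.1 on the norms of $Pv$ and $P^*w$, then (2.1) and the embedding $H^2\subset C^{1/2}$ give

$$
|\langle k_R(\cdot-x),vw\rangle-v(x)w(x)|\le C_\ell\lambda^4R^{-1/2},\qquad x\in Q. \tag{3.2}
$$

We condition on $(\xi_n)_{n>N}$ and divide $[-1,1]^N$ into congruent cubes of side $\sigma\asymp e^{-2b\lambda}$, called *boxes*. We choose $\sigma$ so that two coefficients in one box differ by at most $e^{-2b\lambda}$ in $L^\infty$. The events below are defined by singular values and spectral projections, and are Borel sets. It therefore suffices to bound their relative volume in each box.

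### 3.1 Step I: the two densities separate

**Proposition 3.2.** *Fix $\varphi$. Almost surely, along every convergent subsequence of integers,*

$$
\mu^+=\kappa_3(\Delta_3\varphi)_-\,dx,\qquad \mu^-=\kappa_3(\Delta_3\varphi)_+\,dx .
$$

*Proof.* Let $(\chi_Q)$ be a finite continuous partition of unity subordinate to cubes $Q$ of side $\ell$. For $\gamma>0$ consider the inequalities

$$
\sum_Q\min\Big(\int\chi_Q\rho_b^+,\int\chi_Q\rho_b^-\Big)\ge\gamma, \tag{3.3}
$$

$$
n(e^{-3b\lambda})\le n(e^{-b\lambda/2})-\gamma\lambda^2/50 . \tag{3.4}
$$

We claim that the probability that (3.3) holds and (3.4) fails is at most $e^{-b\lambda/40}$.

Consider a box containing a coefficient $q_*$ that satisfies (3.3). Until the claim is proved, $P$ and $E^\pm=E_b^\pm$ refer to $q_*$. We write $\Pi_Y$ for the orthogonal projection onto a space $Y$.

*A direction of large rank.* Put $m=\lfloor\gamma\lambda^2/4\rfloor$. We choose points $x_1,\dots,x_m$ successively. Given $x_1,\dots,x_{j-1}$, restrict $E^\pm$ to the functions vanishing at these points. This lowers each density pointwise, and lowers its mass by at most $(j-1)\lambda^{-2}$. The sum in (3.3) therefore remains at least $\gamma/2$.

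Since $\dim E^\pm\le C\lambda^2$, the two restricted spaces contain unit vectors $v^{(j)}$ and $w^{(j)}$ whose norms on a common cube $Q$ are bounded below independently of $\lambda$. By Lemma 3.1 we can choose $x_j\in Q$ with $|v^{(j)}(x_j)|,|w^{(j)}(x_j)|\ge e^{-C_1\ell\lambda}$.

The $m\times m$ matrix with entries $\sum_iv^{(j)}(x_i)w^{(l)}(x_i)$ is a product of two triangular matrices. Its determinant has modulus at least $e^{-2C_1\ell\lambda m}$, and by (2.1) its norm is bounded by a power of $\lambda$. So at least $m'=\lceil m/2\rceil$ of its singular values are at least $e^{-5C_1\ell\lambda}$.

Set $W_0=\sum_ik_R(\cdot-x_i)$. By (3.2), the matrix $\langle W_0v^{(j)},w^{(l)}\rangle$ has $m'$ singular values at least $\frac12e^{-5C_1\ell\lambda}$. The maps sending the standard basis of $\mathbb R^m$ to $(v^{(j)})$ and to $(w^{(j)})$ have norm at most $\sqrt m$. Hence there are $m'$-dimensional spaces $X\subset E^+$ and $Y\subset E^-$ with

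$$
|\det(\Pi_YW_0|_X)|\ge e^{-C\ell\lambda m'}. \tag{3.5}
$$

*Most coefficients in the box have large rank.* For $q=q_*+W$ put $S(q)=\Pi_Y(P+W)|_X$. On each line $q+zW_0$, the determinant of $S$ is a polynomial in $z$ of degree $m'$, whose leading coefficient is the determinant in (3.5). At distance at least $e^{-2.1b\lambda}$ from its roots,

$$
|\det S|\ge e^{-2.2b\lambda m'}. \tag{3.6}
$$

In the coordinates $\xi_1,\dots,\xi_N$, the direction $W_0$ is a vector $\zeta$ with $\sum|\zeta_n|\le e^{C\ell\lambda}$. Projecting the box along $\zeta$ shows that (3.6) fails on a set of relative volume at most

$$
2m'e^{-2.1b\lambda}\sigma^{-1}\sum_n|\zeta_n|\le e^{-b\lambda/40}.
$$

Suppose that $q$ lies in the box and satisfies (3.6). Since $\|S(q)\|\le2e^{-b\lambda}$, there is a subspace $X'\subset X$ of dimension at least $m'/5$ on which $\|S(q)x\|\ge e^{-2.6b\lambda}\|x\|$.

*The number of small singular values drops.* Let $f=x+y$ be a unit vector with $x\in X'$, $y\in H^2(\mathbb T)$ and $y\perp E^+$. Suppose that $\|(P+W)f\|\le e^{-3b\lambda}$. Projecting onto $(E^-)^\perp$ gives $\|y\|\le2e^{-b\lambda}$. Projecting onto $Y$ then gives $\|S(q)x\|\le3e^{-3b\lambda}$, which is impossible. By the min–max principle,

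$$
n_q(e^{-3b\lambda})\le n_{q_*}(e^{-b\lambda})-m'/5\le n_q(e^{-b\lambda/2})-\gamma\lambda^2/50 .
$$

This proves the claim.

Apply the Borel–Cantelli lemma for all rational $b$ and $\gamma$. Along a convergent subsequence, the limit of the sum in (3.3) is at least $(\mu_b^+\wedge\mu_b^-)(\mathbb T)$. Almost surely, therefore,

$$
(\mu_b^+\wedge\mu_b^-)(\mathbb T)\le50\big(\mu_{b/2}^+(\mathbb T)-\mu_{3b}^+(\mathbb T)\big).
$$

As $b\to0$, the right side tends to zero and the left side tends to $(\mu^+\wedge\mu^-)(\mathbb T)$. Thus $\mu^+$ and $\mu^-$ are mutually singular, and Proposition 2.3 identifies them. ∎

### 3.2 Step II: no approximate solution remains

Proposition 3.2 still allows $o(\lambda^2)$ independent approximate solutions where $\Delta_3\varphi>0$. A single one would violate (1.7). We exclude them using the much larger space of exact adjoint solutions.

*Proof of Theorem 1.2(ii) for $d=3$.* Fix $\varphi$, $K$, and an open $O\supset K$ with $\Delta_3\varphi>0$ on $\overline O$. Fix $b>0$. Cover $K$ by finitely many open cubes $Q$ of side $\ell$ whose concentric balls of radius $4\ell$ lie in $O$. Put

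$$
\gamma=\tfrac13\kappa_3\min_Q\int_Q\Delta_3\varphi\,dx,\qquad m=\lceil\gamma\lambda^2\rceil .
$$

Consider the following properties of $q$:

(a) $\dim X_b\le m/10$.

(b) For each $Q$ there is an $m$-dimensional space $Y_Q\subset\mathcal Z$ satisfying (2.3).

(c) Some unit vector $v\in H^2(\mathbb T)$ supported in $K$ satisfies $\|Pv\|\le e^{-3b\lambda}$.

Every sequence of integers tending to infinity has a convergent subsequence. Hence Proposition 3.2 and Lemma 2.4 show that, almost surely, (a) and (b) hold for all large $\lambda$. We prove that (a), (b) and (c) hold together with probability at most $e^{-b\lambda m/3}$.

Consider a box containing a coefficient $q_*$ with (a) and (b), and let $P$, $X_b$ and $Y_Q$ refer to $q_*$. Choose an $e^{-b\lambda}$-net $\mathcal N$ of the unit sphere of $X_b$ with at most $(3e^{b\lambda})^{m/10}$ elements.

Suppose that $q=q_*+W$ lies in the box and satisfies (c) with a vector $v$. Then $\|Pv\|\le2e^{-2b\lambda}$, so $\|v-v_0\|\le5e^{-b\lambda}$ for some $v_0\in\mathcal N$. On one of the cubes $Q$ we have $\|v_0\|_Q\ge c'$, where $c'>0$ depends only on the number of cubes. Since $Pv\perp\mathcal Z$,

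$$
\|\Pi_{Y_Q}(Wv_0)\|\le6e^{-3b\lambda}. \tag{3.7}
$$

Fix a pair $(v_0,Q)$ with $\|v_0\|_Q\ge c'$. The vector in (3.7) is an affine function of $(\xi_1,\dots,\xi_N)$. Its linear part $T:\mathbb R^N\to Y_Q$ has adjoint

$$
T^*w=\big(\varepsilon_0n^{-s}\langle e_n,v_0w\rangle\big)_{n\le N}.
$$

For every unit $w\in Y_Q$, Lemma 3.1 gives a point $x\in Q$ with $|v_0(x)w(x)|\ge e^{-2C_1\ell\lambda}$. Testing $v_0w$ against $k_R(\cdot-x)$ and using (3.2), we obtain $\|T^*w\|\ge e^{-C\ell\lambda}$.

By the Cauchy–Binet formula and the bound on $N$, some $m\times m$ minor of $T$ has modulus at least $e^{-C\ell\lambda m}$. Condition on the other $N-m$ coordinates. The relative volume of the set where (3.7) holds is then at most

$$
\big(12e^{-3b\lambda}e^{C\ell\lambda}\sigma^{-1}\big)^m\le e^{-b\lambda m/2}.
$$

Summing over $v_0\in\mathcal N$ and over the cubes gives the asserted bound. By the Borel–Cantelli lemma, (c) almost surely fails for all large integers $\lambda$.

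Finally, intersect these events over all rational $b$, all trigonometric polynomials $\varphi$ with rational coefficients, and all finite unions $K$ of closed rational balls on which $\Delta_3\varphi>0$. A general weight can be approximated in $C^2$ by such polynomials. Changing $\varphi$ uniformly by $\epsilon$ and rounding $\lambda$ changes $e^{\lambda\varphi}$ by a factor at most $Ce^{\epsilon\lambda}$. This proves (1.7) for all pairs $(\varphi,K)$ at once. ∎

## 4. The exact stability exponent

From now on, $q$ is any admissible coefficient if $d=2$. If $d=3$, it is any realization for which Theorem 1.2(ii) holds and Proposition 3.2 holds for all trigonometric polynomials with rational coefficients. This event has probability one and does not depend on $\Omega_0$ or $U$.

### 4.1 The upper bound

A bounded upper semicontinuous function $\Phi$ is a viscosity subsolution of $\Delta_d\Phi=0$ if $\Delta_d\psi(x_0)\ge0$ whenever $\psi\in C^2$ touches $\Phi$ from above at $x_0$. Such functions are $d$-subharmonic (Juutinen *et al.*, 2001), and so obey the comparison principle with $d$-harmonic functions (Heinonen *et al.*, 1993).

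**Lemma 4.1.** *Let $G\subset\mathbb T$ be open and $\lambda_k\to\infty$. Let $u_k\in H^2(G)$ satisfy $\|u_k\|_G\le C$ and $\|L_qu_k\|_G\le Ce^{-\lambda_k}$. Then*

$$
\Phi(x)=\max\Big\{-1,\ \lim_{\varrho\to0}\limsup_{k\to\infty}\lambda_k^{-1}\log\|u_k\|_{B(x,\varrho)}\Big\}
$$

*is $d$-subharmonic in $G$, and $\Phi\le0$.*

*Proof.* Upper semicontinuity and the bound are immediate. Suppose that $\psi$ touches $\Phi$ from above at $x_0$ and $\Delta_d\psi(x_0)<0$. Replacing $\psi$ by its second order Taylor polynomial plus a small multiple of $|x-x_0|^2$, we may assume that it is smooth and that the contact is strict. We have $\Phi(x_0)>-1$, since otherwise $\psi$ would have a local minimum at $x_0$.

Choose a cutoff $\chi$ equal to $1$ near $x_0$, with small support, and $\epsilon>0$ such that

$$
\Delta_d\psi<0\ \text{ and }\ \psi>-1+2\epsilon\ \text{ on }\operatorname{supp}\chi,\qquad \Phi<\psi-2\epsilon\ \text{ on }\operatorname{supp}\nabla\chi .
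$$

Cover $\operatorname{supp}\nabla\chi$ by small balls and apply Caccioppoli's inequality on each. This gives $\|e^{-\lambda_k\psi}L_q(\chi u_k)\|\le e^{-\epsilon\lambda_k}$ for large $k$. Estimate (1.7) with the weight $-\psi$ then gives $\|e^{-\lambda_k\psi}\chi u_k\|\le e^{-\epsilon\lambda_k/2}$. This contradicts $\Phi(x_0)=\psi(x_0)>-1$. ∎

**Proposition 4.2.** *Let $U\subset D$ be open and $\epsilon>0$. If $L_qu=0$ in $D$, $\|u\|_{H^2(\Omega)}\le C$, and*

$$
\|u\|_{H^{3/2}(\Gamma)}+\|\partial_{\mathbf n}u\|_{H^{1/2}(\Gamma)}\le\delta\le C,
$$

*then $\|u\|_U\le C_\epsilon\delta^{\theta_U-\epsilon}$.*

*Proof.* We may assume $\theta_U>0$, so that $\overline U$ is a compact subset of $G=\mathbb T\setminus\overline{\Omega_0}$. Take any sequence of such functions with $\delta_k=e^{-\lambda_k}\to0$. Subtract from each a function with the same Cauchy data and $H^2$ norm $O(\delta_k)$, and extend the difference by zero outside $\Omega$. Lemma 4.1 applies to the resulting sequence in $G$, and $\Phi=-1$ outside $\overline\Omega$.

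At $x_0\in\Gamma$ take a small exterior tangent ball $B(y,\varrho)$. For $\varrho'<\varrho$, compare $\Phi$ on the annulus $\varrho'<|x-y|<2\varrho$ with the $d$-harmonic function

$$
-1+\frac{\log(|x-y|/\varrho')}{\log(2\varrho/\varrho')}.
$$

Letting $\varrho'\uparrow\varrho$ gives $\Phi(x_0)=-1$. Comparison in $D$ now gives $\Phi\le-\theta$. A finite cover of $\overline U$ yields $\limsup\lambda_k^{-1}\log\|u_k\|_U\le-\theta_U$. The subtracted functions are $O(\delta_k)$ and the sequence was arbitrary, so the assertion follows. ∎

### 4.2 The lower bound

**Lemma 4.3.** *Let $Q\subset D$ be a ball and $\epsilon>0$. There are an open set $O\supset\overline D$ and a trigonometric polynomial $\varphi$ with rational coefficients such that*

$$
|\varphi+\theta|<\epsilon\ \text{ on }\overline O,\qquad \int_{\overline O}(\Delta_d\varphi)_-\,dx<\int_Q\Delta_d\varphi\,dx .
$$

*If $d=2$, one can also arrange that $\Delta\varphi>0$ on $\overline O$.*

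The proof is in Appendix B.

**Proposition 4.4.** *For every nonempty open $U\subset D$, we have $\limsup_{\delta\to0}\log\mathcal R_U(\delta)/\log\delta\le\theta_U$.*

*Proof.* Choose a ball $Q\subset U$ on which $\theta\le\theta_U+\epsilon$, and take $O$ and $\varphi$ from Lemma 4.3. Along every convergent subsequence of integers, $\mu^-(Q)-\varkappa$ is bounded below by a fixed positive number. For $d=3$ this follows from Proposition 3.2 and Lemma 2.4(i). For $d=2$ it follows from Proposition 2.3 and Remark 2.5.

By Lemma 2.4(ii), for every large integer $\lambda$ there is $w\in\mathcal Z$ with $\|w\|_O=1$ and $\|w\|_Q\ge c$. The function $z=e^{\lambda\varphi}w$ solves $L_qz=0$ in $O$. Since $\theta\ge1-\epsilon$ near $\Gamma$, interior estimates give

$$
\|z\|_O\le e^{\epsilon\lambda},\qquad \sup_\Gamma(|z|+|\nabla z|)\le Ce^{-(1-2\epsilon)\lambda},\qquad \|z\|_Q\ge ce^{-(\theta_U+2\epsilon)\lambda}.
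$$

Let $\chi\in C_c^\infty(O)$ equal $1$ near $\overline D$, and put $u=e^{-3\epsilon\lambda}\chi z$ in $\Omega$. For large $\lambda$, the source $p=L_qu$ is supported in $\Omega_0$ and has norm at most $1$. The Cauchy data of $u$ are at most $e^{-\lambda}$ in $L^\infty(\Gamma)$.

Both $(p,u)$ and $(-p,-u)$ are thus compatible with zero measured data at noise level $e^{-\lambda}$. Therefore

$$
\mathcal R_U(e^{-\lambda})\ge\|u\|_U\ge e^{-(\theta_U+6\epsilon)\lambda}.
$$

Since $\mathcal R_U$ is monotone and $\epsilon$ is arbitrary, the proof is complete. ∎

## 5. Convergence rates for noisy data

For $f\in L^2(\Omega_0)$, write $Sf+iAf$ for the solution of (1.2) with source $f$ and zero boundary data. The flow controls only the weak residual $\|Af\|_\Omega$. The next lemma shows that this costs nothing in the exponent.

**Lemma 5.1.** *If $\|f\|_{\Omega_0}\le C$ and $\|Af\|_\Omega\le C\delta$ with $\delta\le1$, then $\|Sf\|_U\le C_\epsilon\delta^{\theta_U-\epsilon}$ for every $\epsilon>0$.*

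*Proof.* Let $N_a$ be the norm of the Cauchy data of $Sf$ in $H^a(\Gamma)\times H^{a-1}(\Gamma)$. The boundary condition reads $Sf=-\partial_{\mathbf n}Af$ and $\partial_{\mathbf n}Sf=Af$. Since $L_qAf=0$, the trace theorem for $L^2$ functions with Laplacian in $L^2$ (Lions & Magenes, 1972) gives $N_{-3/2}\le C\delta$.

Let $G$ be a collar of $\Gamma$ in $D$ on which $\theta\ge1-\epsilon/2$ and $q$ is Lipschitz. Boundary regularity for (1.2) and Proposition 4.2 give

$$
N_{5/2}\le C(\|Sf\|_G+\|Af\|_G)\le C(N_{3/2}^{1-\epsilon}+\delta).
$$

By interpolation, $N_{3/2}\le C\delta^{1/4}(N_{3/2}^{1-\epsilon}+\delta)^{3/4}$, and hence $N_{3/2}\le C\delta^{1/(1+3\epsilon)}$. Apply Proposition 4.2 on $U$. As $\epsilon$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 1.1.* We have $u_{im}(p)=A(p-p^\dagger)+y$ with $\|y\|_\Omega\le C_0\delta$. Decompose $p(t)-p^\dagger=e(t)+\zeta(t)$, where

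$$
\ddot e+\eta\dot e+A^*Ae=0,\qquad \ddot\zeta+\eta\dot\zeta+A^*(A\zeta+y)=0,
$$

with $e(1)=-p^\dagger$ and all other initial values zero. The energies

$$
\mathcal E_e=\|Ae\|^2+\|\dot e\|^2,\qquad \mathcal E_\zeta=\|A\zeta+y\|^2+\|\dot\zeta\|^2
$$

have derivatives $-2\eta\|\dot e\|^2$ and $-2\eta\|\dot\zeta\|^2$. In particular $\mathcal E_\zeta\le C_0^2\delta^2$. The same energy identity for each spectral component of $e$ gives $\|e(t)\|\le1$. By the triangle inequality, both conditions in (1.4) hold as soon as $\mathcal E_e^{1/2}\le(\tau-1)C_0\delta$.

*Case I: $\eta$ is constant.* The function $\frac\eta2\|e\|^2+\langle e,\dot e\rangle$ is bounded and has derivative $2\|\dot e\|^2-\mathcal E_e$. So $\mathcal E_e$ is integrable and, being monotone, is at most $C/t$. Hence $T^*\le C\delta^{-2}$. Also $\int_1^\infty\|\dot\zeta\|^2dt\le C\delta^2$, which gives $\|\zeta(t)\|\le C\delta\sqrt t$.

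*Case II: $\eta(t)=r/t$.* As in Su *et al.* (2016), the function

$$
\tfrac12t^2\|Ae\|^2+\tfrac12\|2e+t\dot e\|^2+(r-3)\|e\|^2
$$

has derivative $-t\|Ae\|^2-(r-3)t\|\dot e\|^2\le0$. So $\mathcal E_e\le C/t^2$ and $T^*\le C\delta^{-1}$. Also $\|\zeta(t)\|\le C_0\delta t$.

In both cases $f=p(T^*)-p^\dagger$ satisfies $\|f\|_{\Omega_0}\le C$ and $\|Af\|_\Omega\le(\tau+1)C_0\delta$. Since $\|u_{re}(p(T^*))-u^\dagger-Sf\|_\Omega\le C_0\delta$, Lemma 5.1 gives the error bound for SOAR. This also bounds $\mathcal R_U(\delta)$ from above, and Proposition 4.4 gives the matching lower bound. ∎

## 6. Comparison with the homogeneous medium

The exceptional set in Theorem 1.1 can contain the coefficient $q\equiv1$. Let $\Omega$ be the unit ball in $\mathbb R^3$, put $\varrho=(x_1^2+x_2^2)^{1/2}$, and for $0<a<10^{-4}$ let

$$
\Omega_0=\{\varrho<a,\ |x_3|<\tfrac14\},\qquad U=\{4a<\varrho<5a,\ |x_3|<\tfrac34\}.
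$$

**Proposition 6.1.** *In this geometry $\theta_U\ge\sqrt a$. For $q\equiv1$, however, $\mathcal R_U(\delta)\ge c\,\delta^{100a}$ for all small $\delta$.*

*Proof.* The function $\sqrt\varrho-\sqrt a$ is 3-harmonic for $\varrho>0$. Comparison on $\Omega\cap\{\varrho>a\}$ gives $\theta\ge\sqrt\varrho-\sqrt a$, which proves the first assertion.

Let $G(x)=e^{-|x|}/(4\pi|x|)$ and

$$
u_n(x)=2^{-n}\sum_{j=0}^n(-1)^j\binom nj\,G\Big(x_1,x_2,x_3-\frac j{8n}\Big).
$$

By the mean value property, the point sources can be replaced by constant sources on balls of radius $a/2$. Outside $\Omega_0$, the function $u_n$ is therefore the field of a source in $\Omega_0$ whose $L^2$ norm is bounded independently of $n$.

Cauchy's estimate gives $|\partial_3^nG(x)|\le Cn!\,4^ne^{-|x|}$ for $|x|\ge\frac12$. Hence $|u_n(x)|\le C4^{-n}e^{-|x|}$ at distance at least $\frac12$ from the segment containing the poles. In particular, the Cauchy data of $u_n$ on $\Gamma$ are $O(4^{-n})$.

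The Fourier transform of $u_n$ in $x_3$, at frequency $8\pi n$, equals $(2\pi)^{-1}K_0(\varrho\sqrt{1+64\pi^2n^2})$, where $K_0$ is the modified Bessel function. For $\varrho\le5a$ and large $n$, this is at least $e^{-130an}$. The region $|x_3|\ge\frac34$ contributes only $O(4^{-n})$, so $\|u_n\|_U\ge ce^{-130an}$.

Multiply $u_n$ by a small constant, take $4^{-n}\asymp\delta$, and argue as at the end of Proposition 4.4. Since $130/\log4<100$, the second assertion follows. ∎

**Remark 6.2.** In this example, almost every small perturbation (1.6) of the homogeneous medium improves the optimal exponent by a factor of at least $1/(100\sqrt a)$. The upper bound in Theorem 1.1 uses only (1.7), so Theorem 1.2(ii) also fails for $q\equiv1$ in three dimensions.

## 7. Conclusions

For almost every three-dimensional medium in the sense of (1.6), and every admissible planar medium, the optimal Hölder exponent for recovering the exterior field is obtained from the single boundary value problem (1.5). It depends only on the geometry, and SOAR attains it with either discrepancy principle. The underlying result is that, up to a subexponential loss, a Carleman estimate is almost surely governed by the sign of $\Delta_d\varphi$.

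We have not determined the exponent for the homogeneous three-dimensional medium in a general geometry. Nor have we estimated how small the noise must be, in terms of $\varepsilon_0$, before the almost sure rate is observed.

## Appendix A. Proof of Lemma 2.2

For $0<\alpha\le1$ define

$$
J_\alpha(\varphi)=\tfrac12\sum_j\log(1+\alpha\lambda^4t_j^{-2})=\int_0^\infty n(t)\frac{\alpha\lambda^4}{t^2+\alpha\lambda^4}\,\frac{dt}t .
$$

Since $\mathcal F_\lambda(\varphi)=\int_0^1n(t)\,dt/t$ and $d\le3$, Lemma 2.1 gives

$$
|J_\alpha(\varphi)-\mathcal F_\lambda(\varphi)|+J_\alpha(0)\le C\sqrt\alpha\,\lambda^d+O_\alpha(\lambda^{d-1}\log\lambda). \tag{A.1}
$$

Put $h=1/\lambda$ and $\psi=\vartheta\varphi$ with $0\le\vartheta\le1$. Let $\mathsf P=h^2e^{\lambda\psi}L_qe^{-\lambda\psi}$, and set

$$
\mathsf R=(\mathsf P^*\mathsf P+\alpha)^{-1},\qquad \mathsf R'=(\mathsf P\mathsf P^*+\alpha)^{-1}.
$$

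Both operators have trace $O_\alpha(h^{-d})$ by Lemma 2.1. The operator $\mathsf P^{-1}$ is Hilbert–Schmidt, with $\vartheta$-derivative $\lambda[\varphi,\mathsf P^{-1}]$. Differentiating the Fredholm determinant gives

$$
\frac d{d\vartheta}J_\alpha(\vartheta\varphi)=\lambda\alpha\operatorname{tr}\big(\varphi(\mathsf R-\mathsf R')\big). \tag{A.2}
$$

Use a subscript $0$ for the operators with $q$ omitted. We have

$$
\mathsf R-\mathsf R_0=-h^2\big(\mathsf Rq\mathsf P_0\mathsf R_0+(\mathsf P\mathsf R)^*q\mathsf R_0\big),
$$

and $\mathsf P\mathsf R$ and $\mathsf P_0\mathsf R_0$ have norm at most $\alpha^{-1/2}$. So this difference has trace norm $O_\alpha(h^{2-d})$, and the same holds for $\mathsf R'-\mathsf R_0'$. Omitting $q$ therefore changes (A.2) by $O_\alpha(\lambda^{d-1})$.

Next, $\mathsf R_0-\mathsf R_0'=-\mathsf R_0[\mathsf P_0^*,\mathsf P_0]\mathsf R_0'$. The semiclassical principal symbol of $\mathsf P_0$ is $(\xi+i\nabla\psi)^2$. That of $h^{-1}[\mathsf P_0^*,\mathsf P_0]$ is $8\big(\psi''(\xi,\xi)+\psi''(\nabla\psi,\nabla\psi)\big)$. For fixed $\alpha$, the two resolvents are semiclassical pseudodifferential operators of order $-4$, uniformly in $\vartheta$. The composition and trace formulas (Zworski, 2012, Chapter 14) give

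$$
\lambda^{-d}\frac d{d\vartheta}J_\alpha(\vartheta\varphi)=-\int\varphi\;T_\alpha(\nabla\psi):\psi''\,dx+O_\alpha(h), \tag{A.3}
$$

where

$$
T_\alpha(a)=(2\pi)^{-d}\int_{\mathbb R^d}\frac{8\alpha(\xi\otimes\xi+a\otimes a)}{\big(|(\xi+ia)^2|^2+\alpha\big)^2}\,d\xi .
$$

As $\alpha\to0$, the function $\alpha(|z|^2+\alpha)^{-2}$ tends to $\pi$ times the Dirac mass at $0\in\mathbb C$. For $a\ne0$, the map $\xi\mapsto(\xi+ia)^2$ has Jacobian $4|a|^2$ on its zero set $Z_a$. The coarea formula gives

$$
T_\alpha(a)\to\frac{(2\pi)^{1-d}}{|a|^2}\int_{Z_a}(\xi\otimes\xi+a\otimes a)\,d\mathcal H^{d-2}
=\kappa_d|a|^{d-2}\Big(\mathrm{Id}+(d-2)\frac{a\otimes a}{|a|^2}\Big).
$$

This limit, the scaling $T_{t^4\alpha}(ta)=t^{d-2}T_\alpha(a)$ and the continuity of $T_1$ imply $|T_\alpha(a)|\le C(|a|+\alpha^{1/4})^{d-2}$. Moreover, $\varphi''=0$ almost everywhere on $\{\nabla\varphi=0\}$.

Integrate (A.3) over $\vartheta$, let $\lambda\to\infty$, and then let $\alpha\to0$. By (A.1) and dominated convergence,

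$$
\lim_{\lambda\to\infty}\lambda^{-d}\mathcal F_\lambda(\varphi)=-\kappa_d\int_0^1\vartheta^{d-1}d\vartheta\int\varphi\,\Delta_d\varphi\,dx=I(\varphi).\qquad∎
$$

## Appendix B. Proof of Lemma 4.3

Let $D_\varrho=\{x:\operatorname{dist}(x,D)<\varrho\}$. For small $\varrho,\beta,\varsigma>0$, let $\phi$ minimize

$$
\int_{\mathbb T}\Big(\frac1d|\nabla\phi|^d+\frac\varsigma2|\nabla\phi|^2+\beta\phi\Big)dx
$$

over $-\theta+W_0^{1,d}(D_\varrho)$. Then $\Delta_d\phi+\varsigma\Delta\phi=\beta$ in $D_\varrho$, with locally constant boundary values.

The structure constants of this equation are uniform in the parameters. Since $D$ is Lipschitz, the sets $D_\varrho$ satisfy a uniform exterior measure density condition. By the global boundedness and Hölder estimates of Ladyzhenskaya & Ural'tseva (1968, Chapter 4), the minimizers are bounded in $W^{1,d}(\mathbb T)$ and in a fixed Hölder space.

Any limit as $(\varrho,\beta,\varsigma)\to0$ equals $-\theta$ outside $D$. By minimality and lower semicontinuity, its $d$-energy does not exceed that of $-\theta$. So the limit is $-\theta$, and the convergence is uniform. Fix $\varrho$ and $\beta$ such that $|\phi+\theta|<\epsilon/2$ for all small $\varsigma$.

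The right side $\beta$ is constant. For a cutoff $\chi\in C_c^\infty(D_\varrho)$, the difference quotient method therefore gives

$$
\varsigma\int\chi^2|\nabla^2\phi|^2\,dx\le C\int|\nabla\chi|^2\big(|\nabla\phi|^d+\varsigma|\nabla\phi|^2\big)\,dx\le C.
$$

Hence $\phi\in H^2(D_{\varrho/2})$ and $\|\Delta_d\phi-\beta\|_{L^1(D_{\varrho/2})}\le C\sqrt\varsigma$. Choose $\varsigma$ so that this is less than $\beta|Q|/4$, and put $O=D_{\varrho/3}$.

For $d\le3$, the map $\Delta_d:H^2\to L^1$ is continuous. A sufficiently fine mollification $\varphi$ of $\phi$ thus satisfies both inequalities of the lemma. For $d=2$ it also satisfies $\Delta\varphi=\beta/(1+\varsigma)>0$ on $\overline O$. All these conditions are open in $C^2(\mathbb T)$, so $\varphi$ may be replaced by a trigonometric polynomial with rational coefficients. ∎
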